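# Hybrid differential games in Hilbert space: a compactness dichotomy for the existence and stability of the value

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discounted zero-sum games with continuous, switching and impulse controls for a semilinear equation in a separable Hilbert space, whose linear part generates a contraction semigroup $S(t)$. The nonlinearity and the running cost are bounded and Lipschitz, intervention costs are bounded away from zero, impulse costs are coercive, and the Isaacs condition holds. Such a game need not have an Elliott–Kalton value. If $S(t)$ is compact for all $t>0$, monotone iterations converge to the lower and upper values. In a continuous family, the games that have a value then form a $G_\delta$ set, on which the value is continuous. If $S(t)$ is not compact for some $t>0$ and the discount rate is large enough, the sets of parameters in $[0,1]$ at which a continuous family has a value are exactly the coanalytic sets. Hence no Borel condition on the data characterizes existence of the value, or uniqueness for the associated quasi-variational inequalities. If in addition both players may use impulses, there is a family in which no Borel function of the parameter approximates the value, even on the games that satisfy the comparison principle.

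## 1. Introduction and preliminaries

For differential games with continuous controls, the Isaacs condition guarantees a value in the sense of Elliott and Kalton [8]. Evans and Souganidis [9] proved this by means of viscosity solutions. Kocan, Soravia and Święch [12] treated Hilbert spaces, using the theory of Tataru [18] and Crandall and Lions [6], and needed no compactness of the semigroup. When both players can also act instantaneously, existence theorems usually carry a further hypothesis on the costs. Examples are Yong's nonzero loop and cheaper switching conditions [19, 20], the no-free-loop condition in [7], and Cosso's ordering of the two players' impulse sets and costs [5]. See also [1, 14].

Shaiju and Dharmatti [16] formulated the hybrid game in a Hilbert space and stated that no such hypothesis is needed. That statement is not correct (Remark 1.2), but the question behind it remains: which hybrid games have a value? A second question goes with it. When the value exists and the comparison principle holds, is the value stable and can it be approximated, as the finite dimensional theory [2] leads one to expect?

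In this paper we show that both answers are decided by one property of the semigroup. If $S(t)$ is compact for $t>0$, as for ordinary differential equations and the heat equation in a bounded domain, a convergent iteration characterizes existence of the value, and the value is stable. For every other contraction semigroup there is no Borel characterization, and when both players use impulses the comparison principle implies neither stability nor approximability. This second class includes the wave, Schrödinger and transport equations and the heat equation on $\mathbb R^n$.

Non-Borel optimal rewards and transfinite iterations are known for problems with merely Borel rewards, limsup payoffs or reachability objectives; see Blackwell [4], Maitra and Sudderth [13] and Platzer [15]. Coding analytic sets by branches of trees is classical [11]. Here the payoff is discounted, the data in our examples are Lipschitz in the state and in the parameter, and the class of equations where the phenomenon occurs is determined exactly. Among our tools, iterated optimal stopping comes from Bensoussan and Lions [3]. The perturbation that makes an obstacle inactive is in the spirit of Ishii [10], and the description of values as extremal solutions is in the spirit of Soravia [17].

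The paper is organized as follows. The rest of this section contains the notation and the main results. Dynamic programming is developed in §2. In §3 we relate existence of the value to uniqueness and treat compact semigroups. Noncompact semigroups are treated in §4, and §5 contains concluding remarks.

**The game.** Let $\mathbb E$ be a separable real Hilbert space, and let $-A$ generate a strongly continuous semigroup $S(t)$ of linear contractions. Player 1 maximizes and player 2 minimizes. Player $i$ has a compact metric space $U^i$ of continuous controls, a finite set $D^i$ of modes, and a closed convex set $K^i\subset\mathbb E$ of impulses, possibly empty. The model of [16] is the case $K^1=\emptyset$. States are written $z=(x,d)\in Z=\mathbb E\times D^1\times D^2$.

An *intervention* $\theta$ of player $i$ is either a switch of his mode from $d^i$ to $\bar d^i\ne d^i$, at cost $c^i(d^i,\bar d^i)$, or an impulse $x\mapsto x+\xi$ with $\xi\in K^i$, at cost $l^i(\xi)$. We write $\theta z$ for the new state and $c(\theta)$ for the cost. Interventions of different players commute. We suppose that each player has at least one intervention, and we assume the following throughout.

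**(A1)** The maps $f:Z\times U^1\times U^2\to\mathbb E$ and $k:Z\times U^1\times U^2\to\mathbb R$ are bounded, continuous, and $L$-Lipschitz in $x$.

**(A2)** Every intervention costs at least $c_0>0$. The functions $l^i$ are continuous, and $l^i(\xi)\to\infty$ as $\|\xi\|\to\infty$.

**(A3)** For all $z\in Z$ and $q\in\mathbb E$,
$$H(z,q):=\min_{u^1}\max_{u^2}\,[-\langle q,f\rangle-k]=\max_{u^2}\min_{u^1}\,[-\langle q,f\rangle-k].$$

A *control* of player $i$ is a measurable map $u^i:[0,\infty)\to U^i$ together with a finite list of interventions at nondecreasing times in $[0,\infty)$. A pair of controls determines a right-continuous trajectory $z(t)=(y(t),d(t))$ with $z(0-)=z$, where
$$y(t)=S(t)x+\int_0^tS(t-s)f(z(s),u^1(s),u^2(s))\,ds+\sum_{t_j\le t}S(t-t_j)\xi_j$$
and the sum runs over the impulses of both players. For a discount rate $\lambda>0$, the payoff on $[0,t)$ is
$$J_t=\int_0^te^{-\lambda s}k(z(s),u^1(s),u^2(s))\,ds+\sum_{\text{player }2,\ t_j<t}e^{-\lambda t_j}c(\theta_j)-\sum_{\text{player }1,\ t_j<t}e^{-\lambda t_j}c(\theta_j).$$
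We put $J=J_\infty$ and $B=\|k\|_\infty/\lambda$.

A *strategy* maps the opponent's controls to one's own, in such a way that controls agreeing on $[0,t]$ have images agreeing on $[0,t]$. With $\mathbf a,\mathbf b$ denoting controls and $\alpha,\beta$ strategies of players 1 and 2, set
$$V_-(z)=\inf_\beta\sup_{\mathbf a}J(\mathbf a,\beta(\mathbf a)),\qquad V_+(z)=\sup_\alpha\inf_{\mathbf b}J(\alpha(\mathbf b),\mathbf b).$$
The game *has a value* if $V_-\equiv V_+$. The *mirror game* is obtained by exchanging the players and replacing $k$ by $-k$. Its lower value is $-V_+$, so every statement about $V_-$ has a counterpart for $V_+$.

One may also allow infinitely many interventions at times tending to infinity, as in [16], and take $J=\limsup_{T\to\infty}J_T$. This does not change $V_\pm$. A player who stops intervening at time $T$ concedes at most $Be^{-\lambda T}$ afterwards, so under either convention $V_\pm$ are the limits of the finite horizon values.

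**The quasi-variational inequalities.** Let ${\rm BUC}(Z)$ be the space of bounded uniformly continuous functions on $Z$, and let
$$M_+v(z)=\sup_{\theta\text{ of player }1}[v(\theta z)-c(\theta)],\qquad M_-v(z)=\inf_{\theta\text{ of player }2}[v(\theta z)+c(\theta)].$$
With $\mathcal EV=\lambda V+\langle Ax,DV\rangle+H(z,DV)$, the system is
$$\begin{aligned}\min\{\max\{\mathcal EV,\,V-M_-V\},\,V-M_+V\}&=0,\\ \max\{\min\{\mathcal EV,\,V-M_+V\},\,V-M_-V\}&=0.\end{aligned}\tag{HJI}$$
Test functions have the form $\Phi=\phi+\psi$, where $\phi\in C^1(\mathbb E)$ and $\psi$ is Lipschitz with constant $L(\psi)$. Let
$$D_A^-\Phi(x)=\liminf_{h\downarrow0,\ x'\to x}\frac{\Phi(x')-\Phi(S(h)x')}{h},\qquad D_A^+\Phi=-D_A^-(-\Phi).$$
We say that $\mathcal Eu\le0$ at $z=(x,d)$ if
$$\lambda u(z)+D_A^-\Phi(x)+H(z,D\phi(x))\le\|f\|_\infty L(\psi)$$
whenever $u(\cdot,d)-\Phi$ has a local maximum at $x$. We say that $\mathcal Ev\ge0$ at $z$ if
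$$\lambda v(z)+D_A^+\Phi(x)+H(z,D\phi(x))\ge-\|f\|_\infty L(\psi)$$
whenever $v(\cdot,d)-\Phi$ has a local minimum at $x$. These are the approximate viscosity inequalities of [6, 12, 16], with constant $\|f\|_\infty$. The Crandall–Lions inequalities imply them, because $H$ is $\|f\|_\infty$-Lipschitz in $q$.

**Definition 1.1.** A function $u\in{\rm BUC}(Z)$ is a *subsolution* of (HJI) if $u\le M_-u$ on $Z$ and $\mathcal Eu\le0$ wherever $u>M_+u$. A function $v\in{\rm BUC}(Z)$ is a *supersolution* if $v\ge M_+v$ on $Z$ and $\mathcal Ev\ge0$ wherever $v<M_-v$. A *solution* is both. The *comparison principle* holds if every subsolution lies below every supersolution.

We shall see in Theorem 3.3 that existence of the value, uniqueness for (HJI) and the comparison principle are equivalent.

**Remark 1.2.** They can fail. Let $f=0$, $\lambda=1$ and $D^1=D^2=\{0,1\}$, with unit switching costs and no impulses (or prohibitively expensive ones). Let $k=1$ if $d^1=d^2$ and $k=-1$ otherwise. Then $a+k/2$ is a solution for every $|a|\le1/2$. Adding a constant makes $k$ nonnegative, as [16] requires. The proof of Theorem 3.3 of [16] makes three obstacles inactive one after another, and a later step can undo an earlier one.

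**The iteration.** For $g\in{\rm BUC}(Z)$, consider the game in which player 1 cannot intervene but can stop and collect $g$:
$$\mathcal Fg(z)=\inf_\gamma\ \sup_{u^1(\cdot),\ s\in[0,\infty]}\big[J_s+e^{-\lambda s}g(z(s-))\big].$$
Here $\gamma$ runs over nonanticipating maps from continuous controls $u^1(\cdot)$ to controls of player 2, and the last term is $0$ if $s=\infty$. Put
$$\mathcal Tv=\mathcal F(M_+v),\qquad W_0^-=-B,\qquad W_{n+1}^-=\mathcal TW_n^-.$$
Define $W_n^+$ by requiring that $-W_n^+$ be the corresponding sequence for the mirror game.

**Families of games.** Let $P$ be a Polish space. A *continuous family* assigns to each $p\in P$ data $f_p,k_p,c^i_p,l^i_p$ satisfying (A1)–(A3). The objects $\mathbb E,A,\lambda,U^i,D^i,K^i$, the constants $L,c_0$, and a bound for $f_p$ and $k_p$ do not depend on $p$. We require that, as $p'\to p$, the data at $p'$ converge to those at $p$ uniformly on their whole domains. The *value set* of the family is
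$$\mathcal G=\{p\in P:\ V^p_-\equiv V^p_+\},$$
and for $p\in\mathcal G$ we write $V^p$ for the value.

A subset of $P$ is *analytic* if it is the projection of a Borel subset of $P\times Q$ for some Polish space $Q$. It is *coanalytic* if its complement is analytic. We use the following facts [11, §§14, 25, 35].

- Analytic sets are closed under countable unions and intersections.
- Every analytic set has a *Suslin representation* $\bigcup_{b\in\mathbb N^{\mathbb N}}\bigcap_{n\ge1}F_{b|n}$. Here the $F_s$ are closed sets indexed by finite sequences, and $b|n$ consists of the first $n$ entries of $b$.
- There are two disjoint coanalytic subsets of $[0,1]$ such that no Borel set contains one and is disjoint from the other. In particular, some coanalytic sets are not Borel.

We now state the main results, all under (A1)–(A3).

**Theorem 1.3.** *Suppose that $S(t)$ is compact for every $t>0$. Then $W_n^-\uparrow V_-$ and $W_n^+\downarrow V_+$ uniformly on bounded sets, so the game has a value if and only if $W_n^+-W_n^-\to0$ pointwise. For every continuous family, $\mathcal G$ is a $G_\delta$ set and $p\mapsto V^p(z)$ is continuous on $\mathcal G$ for each $z$.*

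**Theorem 1.4.** *(i) For any contraction semigroup, the value set of a continuous family is coanalytic.*

*(ii) Suppose that $S(t_*)$ is not compact and $\lambda t_*\ge15$. Then every coanalytic set $C\subset[0,1]$ is the value set of a continuous family indexed by $[0,1]$. In this family $f=0$, player 1 only switches, and player 2 only uses impulses, with $K^2=\mathbb E$. Only the impulse cost depends on $p$. It is Lipschitz in $(p,\xi)$ and strictly subadditive in $\xi$.*

The games in (ii) belong to the model of [16]. The next theorem allows impulses on both sides.

**Theorem 1.5.** *Suppose that $S(t_*)$ is not compact and $\lambda t_*\ge15$. Let $C_1,C_2$ be disjoint coanalytic subsets of $[0,1]$. There is a continuous family indexed by $[0,1]$, with $f=0$, no switching and $K^1=K^2=\mathbb E$, such that*
$$\mathcal G=C_1\cup C_2,\qquad V^p(0)\ge\tfrac45\ \text{ on }C_1,\qquad V^p(0)\le\tfrac15\ \text{ on }C_2 .$$
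*Only the impulse costs depend on $p$. They are Lipschitz in $(p,\xi)$ and strictly subadditive in $\xi$. In particular:*

*(i) For every Borel set $C\subset[0,1]$ there is such a family in which every game satisfies the comparison principle and $\{p:V^p(0)>1/2\}=C$.*

*(ii) There is such a family for which no Borel function $g:[0,1]\to[-\infty,\infty]$ satisfies $|g(p)-V^p(0)|\le1/4$ for all $p\in\mathcal G$.*

If no $S(t)$ is compact, as for the wave and Schrödinger equations, these theorems apply to every $\lambda>0$.

**Corollary 1.6.** *For a given semigroup the following are equivalent. In (b)–(d), all discount rates and all continuous families are considered.*

*(a) $S(t)$ is compact for every $t>0$.*

*(b) The value set is always Borel.*

*(c) For each $z$, the function $p\mapsto V^p(z)$ is always continuous on the value set.*

*(d) For each $z$, the function $p\mapsto V^p(z)$ on the value set always extends to a Borel function on $P$.*

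## 2. Dynamic programming principle

We state four lemmas and then prove them. Define the seminorm
$$\rho(x)=\int_0^1\|S(t)x\|\,dt\le\|x\|.$$

**Lemma 2.1.** *There is a modulus $\omega$, depending only on $L$, $\lambda$ and a bound for $k$, such that each of the functions $v=V_\pm$ and $v=W_n^\pm$ satisfies*
$$|v|\le B,\qquad|v(x,d)-v(x',d)|\le\omega(\rho(x-x')).\tag{2.1}$$

**Lemma 2.2.** *We have $M_+V_\pm\le V_\pm\le M_-V_\pm$. Moreover, for $z\in Z$, $t>0$ and $a\in U^1$, the function $v=V_-$ satisfies*
$$v(z)\ge\inf_{u^2(\cdot)}\min\Big\{J_t+e^{-\lambda t}v(z(t)),\ \inf_{0\le s<t}\big[J_s+e^{-\lambda s}M_-v(z(s))\big]\Big\},\tag{2.2}$$
*where the right side is computed with $u^1\equiv a$ and with no interventions.*

**Lemma 2.3.** *If $v\in{\rm BUC}(Z)$ and $\mathcal Tv\le v$, then $V_-\le\mathcal Tv$.*

**Lemma 2.4.** *(i) Let $v\in{\rm BUC}(Z)$ satisfy $v\ge M_+v$, and satisfy (2.2) for all $z$, all rational $t>0$ and all $a$ in a dense subset of $U^1$. Then $v$ is a supersolution. In particular, $V_-$ is a supersolution.*

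*(ii) Let $g\in{\rm BUC}(Z)$ and $W=\mathcal Fg$. Then $W\in{\rm BUC}(Z)$, and at every point where $W>g$ we have $W\le M_-W$ and $\mathcal EW\le0$.*

*Proof of Lemma 2.1.* The bound $|V_\pm|\le B$ follows by letting one player refrain from intervening. Similarly, $-B\le\mathcal Fg\le\max\{B,\sup g\}$, where the lower bound comes from $s=\infty$. Hence $|W_n^-|\le B$.

Run the same pair of controls from $(x,d)$ and $(x',d)$, and call the trajectories $y,y'$. Let $\Delta k(t)$ be the difference of the two running costs. Let $\Lambda(x,x')$ be the supremum of $\int_0^\infty e^{-\lambda t}|\Delta k|\,dt$ over all $d$ and all pairs of controls. Concatenation of controls gives
$$\int_0^se^{-\lambda t}|\Delta k|\,dt+e^{-\lambda s}\Lambda(y(s-),y'(s-))\le\Lambda(x,x'),$$
and also $\Lambda(x+\xi,x'+\xi)\le\Lambda(x,x')$ for $\xi\in K^1\cup K^2$. Thus the property $|v(x,d)-v(x',d)|\le\Lambda(x,x')$ is preserved by $M_+$ and by $\mathcal F$. It therefore holds for $W_n^-$, and it holds for $V_\pm$ by their definition.

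The impulses cancel in $y-y'$, so
$$\|y(t)-y'(t)\|\le\|S(t)(x-x')\|+L\int_0^t\|y-y'\|\,ds.$$
Since $\|S(t)(x-x')\|$ is nonincreasing, Gronwall's inequality gives $\int_0^T\|y-y'\|\,dt\le Te^{LT}\rho(x-x')$ for $T\ge1$. We may therefore take
$$\omega(r)=\inf_{T\ge1}\big[LTe^{LT}r+2Be^{-\lambda T}\big].$$
The mirror game gives the result for $W_n^+$. ∎

*Proof of Lemma 2.2.* Either player can prefix an intervention at time $0$ to his control or strategy. Since interventions of different players commute, this gives $M_+V_\pm\le V_\pm\le M_-V_\pm$.

Fix a strategy $\beta$. Let $\mathbf a_0$ be the control $u^1\equiv a$ without interventions, and let $\mathbf b=\beta(\mathbf a_0)$. Player 1 may follow $\mathbf a_0$ on $[0,r)$ and play arbitrarily from time $r$ on. Then $\beta$ follows $\mathbf b$ on $[0,r)$ and induces a strategy for the game starting at $z(r-)$. Hence
$$\sup_{\mathbf a}J(\mathbf a,\beta(\mathbf a))\ge J_r(\mathbf a_0,\mathbf b)+e^{-\lambda r}V_-(z(r-))\qquad(r>0).$$

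If $\mathbf b$ has no intervention in $[0,t)$, take $r=t$. Otherwise let $s<t$ be its first intervention time, and let $r\downarrow s$. The right side tends to $J_s+e^{-\lambda s}[c+V_-(z(s))]$, where $c$ is the total cost of the interventions at time $s$. Repeated use of $V_-\le M_-V_-$ shows that the bracket is at least $M_-V_-(z(s-))$. Taking the infimum over $\beta$ proves (2.2). ∎

*Proof of Lemma 2.3.* Put $W=\mathcal Tv$ and fix $\epsilon>0$. Suppose that player 1 makes interventions $\theta_1,\dots,\theta_n$ at times $s_1\le\dots\le s_n$. Set $s_0=0$, $s_{n+1}=\infty$ and $z_0=z$.

On $[s_j,s_{j+1})$, let player 2 follow an $\epsilon2^{-j}$-optimal map $\gamma$ for $W(z_j)$, shifted to start at time $s_j$. Let $z'_j$ be the state at the end of this stage, with $z_j'=z_j$ if the stage is empty, and let $z_{j+1}=\theta_{j+1}z_j'$. This defines a nonanticipating strategy.

Let $I_j$ be the payoff of stage $j$, discounted to time $s_j$. Since $W(z_{j+1})-c(\theta_{j+1})\le M_+v(z'_j)$, we have
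$$I_j+e^{-\lambda(s_{j+1}-s_j)}\big[W(z_{j+1})-c(\theta_{j+1})\big]\le W(z_j)+\epsilon2^{-j}\qquad(j<n),$$
and $I_n\le W(z_n)+\epsilon2^{-n}$. Multiply by $e^{-\lambda s_j}$ and add. This gives $J\le W(z)+2\epsilon$. ∎

*Proof of Lemma 2.4.* Consider trajectories from $z=(x,d)$ without interventions. Then $y(t)\to x$ as $t\downarrow0$, uniformly in the controls, and $\|y(t)-S(t)x\|\le t\|f\|_\infty$. The adjoint semigroup is strongly continuous, so for every test function
$$\Big|\Phi(y(t))-\Phi(S(t)x)-\int_0^t\langle D\phi(x),f(z,u^1(s),u^2(s))\rangle\,ds\Big|\le t\|f\|_\infty L(\psi)+o(t)\tag{2.3}$$
uniformly in the controls.

(i) Suppose that $v(z)<M_-v(z)$ and that $v(\cdot,d)-\Phi$ has a local minimum at $x$. For small $t$, the terms of (2.2) that contain $M_-v$ exceed $v(z)$ by a fixed amount. Hence some $u^2(\cdot)$ satisfies
$$v(z)+t^2\ge J_t+e^{-\lambda t}v(z(t)).$$
Using $v(z(t))-v(z)\ge\Phi(y(t))-\Phi(x)$ and (2.3), we get
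$$\lambda v(z)+\frac{\Phi(x)-\Phi(S(t)x)}t+\max_{u^2}\big[-\langle D\phi(x),f(z,a,u^2)\rangle-k(z,a,u^2)\big]\ge-\|f\|_\infty L(\psi)-o(1).$$
Let $t\downarrow0$ and take the infimum over $a$. This gives $\mathcal Ev\ge0$ at $z$.

(ii) Boundedness and uniform continuity of $W$ follow from the estimates in the proof of Lemma 2.1. Prefixing an intervention of player 2 at time $0$ gives $W\le\max\{g,M_-W\}$.

Now let $W(z)>g(z)$, and let $W(\cdot,d)-\Phi$ have a local maximum at $x$. Given $\epsilon>0$, choose a finitely valued Borel map $\nu:U^1\to U^2$ with
$$\langle D\phi(x),f(z,u,\nu(u))\rangle+k(z,u,\nu(u))\le-H(z,D\phi(x))+\epsilon\qquad(u\in U^1).$$
Let player 2 use $u^2=\nu(u^1)$ without interventions on $[0,t)$, and afterwards a $t^2$-optimal map for $W(z(t))$. For small $t$, stopping before time $t$ gives player 1 less than $W(z)$ by a fixed amount. Therefore
$$W(z)\le t^2+\sup_{u^1(\cdot)}\big[J_t+e^{-\lambda t}W(z(t))\big].$$
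By (2.3),
$$\lambda W(z)+\frac{\Phi(x)-\Phi(S(t)x)}t+H(z,D\phi(x))\le\|f\|_\infty L(\psi)+\epsilon+o(1).$$
Let $t\downarrow0$ and then $\epsilon\downarrow0$. ∎

## 3. Existence of value

We first identify $V_-$ and $V_+$ with the extremal solutions of (HJI). We then prove Theorems 1.3 and 1.4(i). Two lemmas are needed, both based on the method of [6, 18].

Tataru's distance is
$$d_A(x,y)=\inf_{t\ge0}\big[t+\|x-S(t)y\|\big].$$
It satisfies the triangle inequality and is $1$-Lipschitz in each variable. Also $d_A(S(h)x,y)\le h+d_A(x,y)$, so $D_A^-d_A(\cdot,y)\ge-1$.

**Lemma 3.1.** *Let $\Psi$ be continuous and bounded above on $\mathbb E\times\mathbb E\times[0,\infty)$, and let $\eta>0$. For every point $(x_0,y_0,t_0)$ there is a point $(\hat x,\hat y,\hat t)$ with $\Psi(\hat x,\hat y,\hat t)\ge\Psi(x_0,y_0,t_0)$ that maximizes*
$$\Psi(x,y,t)-\eta\big[d_A(x,\hat x)+d_A(y,\hat y)+|t-\hat t|\big].$$

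*Proof.* This is Ekeland's argument, as adapted in [6, 18]. For $w=(x,y,t)$ and $w'=(x',y',t')$, write $w'\succeq w$ if
$$\Psi(w')-\eta\big[d_A(x',x)+d_A(y',y)+|t'-t|\big]\ge\Psi(w).$$
This relation is reflexive, transitive and closed. Starting from the given point, choose $w_{n+1}\succeq w_n$ with $\Psi(w_{n+1})\ge\sup_{w\succeq w_n}\Psi(w)-2^{-n}$.

Then $\sum d_A(x_{n+1},x_n)<\infty$, so $x_{n+1}=S(h_n)x_n+r_n$ with $\sum(h_n+\|r_n\|)<\infty$. Thus $x_m$ is within $\sum_{j\ge n}\|r_j\|$ of $S(h_n+\dots+h_{m-1})x_n$, which converges as $m\to\infty$. Hence $(x_n)$ is Cauchy. So are $(y_n)$ and $(t_n)$. The limit $\hat w$ satisfies $\hat w\succeq w_n$ for all $n$, so every $w\succeq\hat w$ has $\Psi(w)\le\Psi(\hat w)$. This is the assertion. ∎

**Lemma 3.2.** *Let $u,v\in{\rm BUC}(Z)$, $0<\mu<1$ and $m=\sup(\mu u-v)$. Suppose that, for some $\kappa>0$, we have $\mathcal Eu\le0$ and $\mathcal Ev\ge0$ at every point where $\mu u-v>m-\kappa$. Then $\lambda m\le(1-\mu)\|k\|_\infty$.*

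*Proof.* Fix a pair of modes for which the supremum over $x$ equals $m$, and drop it from the notation. For small $\epsilon>0$, let $\eta=\epsilon^2$ and
$$m_\epsilon=\sup_{x,y}\Big[\mu u(x)-v(y)-\frac{\|x-y\|^2}{2\epsilon}\Big]\ge m.$$
For $\zeta_0\in D(A)$, put $\zeta(t)=S(t)\zeta_0$ and
$$\begin{aligned}\Psi(x,y,t)&=\mu u(x)-v(y)-\frac{\|x-\zeta(t)\|^2+\|y-\zeta(t)\|^2}\epsilon\\&=\mu u(x)-v(y)-\frac{\|x-y\|^2}{2\epsilon}-\frac{\|x+y-2\zeta(t)\|^2}{2\epsilon}.\end{aligned}$$
As $D(A)$ is dense, we can choose $x_0,y_0,\zeta_0$ with $\Psi(x_0,y_0,0)>m_\epsilon-\eta$. Take $(\hat x,\hat y,\hat t)$ from Lemma 3.1, and write
$$\zeta=\zeta(\hat t),\qquad q_1=\frac{2(\hat x-\zeta)}\epsilon,\qquad q_2=-\frac{2(\hat y-\zeta)}\epsilon,\qquad q=\frac{\hat x-\hat y}\epsilon .$$

The second formula for $\Psi$ gives $\|\hat x+\hat y-2\zeta\|^2\le2\epsilon\eta$, so $\|q_i-q\|\le\sqrt{2\epsilon}$. It also gives
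$$\frac{\|\hat x-\hat y\|^2}{2\epsilon}\le\mu u(\hat x)-v(\hat y)-m+\eta\le v(\hat x)-v(\hat y)+\eta .$$
By boundedness and uniform continuity, $\|\hat x-\hat y\|^2/\epsilon\to0$ as $\epsilon\to0$, and $\mu u-v$ tends to $m$ at both $\hat x$ and $\hat y$. The viscosity inequalities therefore apply at these points for small $\epsilon$.

Let $\Phi_1=\|\cdot-\zeta\|^2/\epsilon+\eta\, d_A(\cdot,\hat x)$ and $\Phi_2=\|\cdot-\zeta\|^2/\epsilon+\eta\, d_A(\cdot,\hat y)$. Testing $u$ with $\Phi_1/\mu$ and $v$ with $-\Phi_2$, we obtain
$$\begin{aligned}\lambda\mu u(\hat x)+D_A^-\Phi_1(\hat x)+\mu H(\hat x,q_1/\mu)&\le\eta\|f\|_\infty,\\ \lambda v(\hat y)-D_A^-\Phi_2(\hat y)+H(\hat y,q_2)&\ge-\eta\|f\|_\infty.\end{aligned}\tag{3.1}$$

Since $\zeta\in D(A)$ and $S(h)$ is a contraction,
$$\|S(h)x'-\zeta\|^2\le\|x'-\zeta\|^2+2\langle S(h)(x'-\zeta),S(h)\zeta-\zeta\rangle+O(h^2).$$
It follows that $D_A^-\Phi_1(\hat x)\ge\langle q_1,A\zeta\rangle-\eta$ and $D_A^-\Phi_2(\hat y)\ge-\langle q_2,A\zeta\rangle-\eta$. The right derivative of $\Psi(\hat x,\hat y,\cdot)$ at $\hat t$ is $-\langle q_1-q_2,A\zeta\rangle$, and by maximality it is at most $\eta$. Hence
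$$D_A^-\Phi_1(\hat x)+D_A^-\Phi_2(\hat y)\ge-3\eta.$$

Subtracting the inequalities (3.1) and using (A1), we find
$$\lambda\big(\mu u(\hat x)-v(\hat y)\big)\le(3+2\|f\|_\infty)\eta+(1-\mu)\|k\|_\infty+2\|f\|_\infty\sqrt{2\epsilon}+L\|\hat x-\hat y\|(1+\|q\|).$$
Let $\epsilon\to0$. ∎

**Theorem 3.3.** *The function $V_-$ is the smallest supersolution of (HJI), $V_+$ is the largest subsolution, and both are solutions. Moreover $V_-=\mathcal TV_-$ and $V_-\le V_+$. Consequently, existence of the value, uniqueness for (HJI) and the comparison principle are equivalent.*

*Proof.* Let $v$ be a supersolution and $W=\mathcal Tv$. We claim that $W\le v$. Suppose instead that $\sup(W-v)=3\kappa_0>0$. Choose $\mu<1$ so close to $1$ that
$$(1-\mu)\|W\|_\infty\le\kappa_0,\qquad(1-\mu)\|k\|_\infty<2\lambda\kappa_0.$$
Then $m=\sup(\mu W-v)\ge2\kappa_0$. Put $\kappa=\min\{\kappa_0,(1-\mu)c_0\}$, and consider a point $z$ with $\mu W(z)-v(z)>m-\kappa$.

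At this point $W(z)>v(z)\ge M_+v(z)$. By Lemma 2.4(ii), $\mathcal EW\le0$ at $z$ and $W(z)\le M_-W(z)$. For each intervention $\theta$ of player 2,
$$v(\theta z)+c(\theta)\ge\mu W(\theta z)-m+c(\theta)\ge\mu W(z)-m+(1-\mu)c_0 .$$
The last expression is independent of $\theta$ and exceeds $v(z)$. Thus $v(z)<M_-v(z)$, and so $\mathcal Ev\ge0$ at $z$. Lemma 3.2 now gives $2\lambda\kappa_0\le(1-\mu)\|k\|_\infty$, a contradiction.

By the claim and Lemma 2.3, $V_-\le\mathcal Tv\le v$. Since $V_-$ is itself a supersolution, it is the smallest one and $V_-=\mathcal TV_-$. Lemmas 2.2 and 2.4(ii) then show that $V_-$ is a subsolution.

By (A3), the supersolutions of the mirror game are the negatives of our subsolutions. This gives the statements about $V_+$, and the remaining assertions follow. ∎

*Proof of Theorem 1.3.* The operator $\mathcal T$ is monotone and $W_1^-\ge-B$. Hence $W_n^-$ increases to a function $W\le V_-$ that satisfies (2.1). The functions $g_n=M_+W_n^-$ increase pointwise to $g=M_+W$ and have the same modulus $\omega\circ\rho$.

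For $0<h<1$ we have $\rho(x)\le h\|x\|+\|S(h)x\|$. Since $S(h)$ is compact, bounded subsets of $\mathbb E$ are totally bounded for $\rho$. By equicontinuity, $W_n^-\to W$ and $g_n\to g$ uniformly on bounded sets.

Fix $z$, $T$ and $\epsilon\in(0,1)$, and let $\gamma$ be $\epsilon$-optimal for $\mathcal Fg_n(z)$. Taking $s=\infty$ shows that, against every $u^1(\cdot)$, the discounted cost of player 2's interventions is at most $2B+1$. By (A2), the number and sizes of his impulses before time $T$ are bounded independently of $n$. So the state stays on $[0,T]$ in a bounded set $Z_T$ independent of $n$. Using the same $\gamma$ for $g$, we get
$$\mathcal Fg(z)\le W_{n+1}^-(z)+\epsilon+\sup_{Z_T}(g-g_n)+2Be^{-\lambda T}.$$
It follows that $\mathcal TW\le W$, and Lemma 2.3 gives $V_-\le W$. Thus $W=V_-$. The mirror game gives $W_n^+\downarrow V_+$.

Now consider a continuous family and a fixed $g\in{\rm BUC}(Z)$. As above, the infimum defining $\mathcal Fg$ may be restricted to maps $\gamma$ whose intervention times satisfy $\sum_je^{-\lambda t_j}\le C$, with $C$ independent of $p$ and $z$. For fixed controls, the trajectories for $p$ and $p'$ differ on $[0,T]$ by at most $Te^{LT}\|f_p-f_{p'}\|_\infty$. Therefore $\mathcal Fg$ depends continuously on $p$ in the supremum norm, and so does $M_+g$. Both operators are nonexpansive, so by induction each $W_n^-$ depends continuously on $p$.

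Hence $p\mapsto V_-^p(z)$ is lower semicontinuous, and likewise $p\mapsto V_+^p(z)$ is upper semicontinuous. Their common value is thus continuous on $\mathcal G$. Finally, for a dense sequence $(z_j)$ in $Z$,
$$\mathcal G=\bigcap_{j,n}\{p:\ V_+^p(z_j)-V_-^p(z_j)<1/n\},$$
which is a $G_\delta$ set. ∎

*Proof of Theorem 1.4(i).* Choose $B$ and $\omega$ common to the family. Let $\mathcal V$ be the set of functions on $Z$ that satisfy (2.1). With pointwise convergence it is a compact metrizable space, and evaluation $(v,z)\mapsto v(z)$ is jointly continuous.

Let $\mathcal S\subset P\times\mathcal V$ consist of the pairs $(p,v)$ for which, in the game $p$, the inequalities $v(z)\ge M_+v(z)$ and (2.2) hold for all rational $t>0$ and all $z,a$ in fixed countable dense sets. The right side of each inequality is a supremum or an infimum of continuous functions of $(p,v)$, and so is semicontinuous. Thus $\mathcal S$ is Borel.

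Both sides of the inequalities are continuous in $z$, so for $(p,v)\in\mathcal S$ they hold at every $z$. Then $v\ge V^p_-$ by Lemma 2.4(i) and Theorem 3.3. Also $(p,V_-^p)\in\mathcal S$ by Lemmas 2.1 and 2.2. Therefore
$$\{p:V_-^p(z)<r\}=\{p:\ \text{there is }v\text{ with }(p,v)\in\mathcal S\text{ and }v(z)<r\}$$
is analytic. By symmetry, so is $\{p:V^p_+(z)>r\}$. The game $p$ has no value exactly when $V_-^p(z)<r<V_+^p(z)$ for some rational $r$ and some $z$ in a countable dense set. Hence $P\setminus\mathcal G$ is analytic. ∎

## 4. Noncompact semigroups

In this section $S(t_*)$ is not compact and $\lambda t_*\ge15$. Put $\tau=t_*/3$, so that $e^{-\lambda\tau}<0.01$.

We shall use the state to record a path in an infinitely branching tree. The running cost forces the players to take turns and prevents them from retracing the path. The parameter enters through small surcharges on the impulses, and the value can fail to exist only if the surcharges balance along an infinite branch.

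A *node* is a finite sequence $s$ of natural numbers, and $|s|$ is its length. A *child* of $s$ is obtained by appending one entry. Let $\Sigma$ be the set of nonempty nodes, and let $[s]$ be the set of nonempty initial segments of $s$, including $s$ itself if it is nonempty. A *branch* is an element of $\mathbb N^{\mathbb N}$.

Given vectors $e_s$, $s\in\Sigma$, define
$$X_t(s)=\Big\{\sum_{r\in[s]}S(t_r)e_r:\ 0\le t_r\le t\Big\},\qquad X_t(\emptyset)=\{0\}.$$
Note that $S(h)X_t(s)\subset X_{t+h}(s)$.

**Lemma 4.1.** *There are $\delta\in(0,1/40]$ and unit vectors $e_s$, at mutual distance at least $1$, with the following properties. Let $s\ne s'$ be nodes, $x\in X_{3\tau}(s)$ and $x'\in X_{3\tau}(s')$.*

*(i) $\|x-x'\|\ge10\delta$.*

*(ii) If $\|x+S(t)e_m-x'\|<10\delta$ for some $m\in\Sigma$ and $t\le3\tau$, then either $m=s'$ is a child of $s$, or $m=s$ is a child of $s'$.*

*Proof.* Since $S(3\tau)$ is not compact, there are $a\in(0,1]$ and a weakly null sequence of unit vectors $e_n$ with $\|S(3\tau)e_n\|\ge a$. By contractivity, $\|S(t)e_n\|\ge a$ for all $t\le3\tau$.

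For fixed $e$, the set $\{S(t')^*S(t)e:\ t,t'\le3\tau\}$ is compact, so the functionals $\langle e_n,\cdot\rangle$ tend to zero uniformly on it. Passing to a subsequence, we may assume that
$$\sup_{t,t'\le3\tau}|\langle S(t)e_i,S(t')e_j\rangle|\le a^24^{-j-1}\qquad(1\le i<j).$$
Relabel the sequence by $\Sigma$. Then, for each $r\in\Sigma$,
$$\sum_{r'\ne r}\ \sup_{t,t'\le3\tau}|\langle S(t)e_r,S(t')e_{r'}\rangle|\le a^2/4.\tag{4.1}$$
In particular the mutual distances are at least $1$. Put $\delta=a/40$.

Let $r$ belong to exactly one of $[s]$ and $[s']$, and in case (ii) suppose that $r\ne m$. The vector to be estimated is a sum of terms $\pm S(\cdot)e_{r'}$ in which the index $r$ occurs once and every other index at most three times. Pair it with the unit vector in the direction of the term with index $r$. By (4.1), its norm is at least $a-3a/4=10\delta$.

This proves (i). In (ii), it shows that $m$ is the only element of the symmetric difference of $[s]$ and $[s']$, which is the assertion. ∎

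We now define two games. In both, $f=0$ and $U^1,U^2,D^2$ are singletons, so (A3) is trivial. We write $d$ for the mode of player 1. A *position* is a pair $(s,d)$, where $s$ is a node. Each position has a sign, and each player $i$ who uses impulses owns a set $\Sigma^i$ of nodes.

**Game I.** Here $D^1=\mathbb Z/3\mathbb Z$, every switch costs $1$, $K^1=\emptyset$, $K^2=\mathbb E$ and $\Sigma^2=\Sigma$. The sign ${\rm sg}(s,d)$ is $1$, $-1$ or $0$ according as $|s|\equiv d$, $d+1$ or $d+2\pmod3$.

**Game II.** Here $D^1=\{0\}$ and $K^1=K^2=\mathbb E$. The sets $\Sigma^1$ and $\Sigma^2$ consist of the nonempty nodes of even and of odd length respectively, and ${\rm sg}(s,0)=(-1)^{|s|}$.

A position of sign $1$ *favours* player 1, and one of sign $-1$ favours player 2. In both games put
$$\chi_s(x)=\min\Big\{1,\Big(2-\frac{{\rm dist}(x,X_\tau(s))}\delta\Big)^+\Big\},\qquad k(x,d)=0.9\,\lambda\sum_s{\rm sg}(s,d)\chi_s(x).$$
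By Lemma 4.1(i), the sets $\{\chi_s>0\}$ are at mutual distance at least $6\delta$. Thus $|k|\le0.9\lambda$ and $k$ is $(0.9\lambda/\delta)$-Lipschitz. Since $f=0$, it follows that
$$|V_\pm|\le0.9,\qquad|V_\pm(x,d)-V_\pm(x',d)|\le0.9\,\|x-x'\|/\delta.\tag{4.2}$$

Given a *surcharge* $\pi:\Sigma\to[0,1/2]$, define the impulse costs by
$$l^i(\xi)=\max\Big\{\min\Big\{1.9,\ \inf_{s\in\Sigma^i}\Big[1+\pi(s)+\frac2\delta\|\xi-e_s\|\Big]\Big\},\ \frac{1+\|\xi\|}2\Big\}.\tag{4.3}$$
These functions are Lipschitz and satisfy (A2) with $c_0=1$. They are strictly subadditive, because the first entry of the maximum lies in $[1,1.9]$ and the second is strictly subadditive. They depend on $\pi$ in a $1$-Lipschitz way for the supremum norms.

For $s\in\Sigma^i$ we have $l^i(e_s)=1+\pi(s)$. Call an impulse $\xi$ of player $i$ *cheap* if $l^i(\xi)<1.9$. A cheap impulse has a unique *label* $m\in\Sigma^i$ with $\|\xi-e_m\|<\delta/2$, and
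$$l^i(\xi)\ge1+\pi(m)+\frac2\delta\|\xi-e_m\|.\tag{4.4}$$

The semigroup may rotate $e_s$ into $-e_s$ in a very short time, so repeating an impulse may erase it. The next lemma shows that this never turns a position in a player's favour.

**Lemma 4.2.** *Suppose that $(s',d)$ favours player $i$ and that $(s,d)$ favours his opponent. Let $m\in\Sigma^i$, $t\le3\tau$, $x\in X_{3\tau}(s)$ and $x'\in X_{3\tau}(s')$. If $\|x+S(t)e_m-x'\|<10\delta$, then $m=s'$ is a child of $s$.*

*Proof.* Otherwise, by Lemma 4.1(ii), $m=s$ is a child of $s'$. In Game I we have $i=2$ and $|s|\equiv d$, so ${\rm sg}(s',d)=0$, a contradiction. In Game II every node of $\Sigma^i$ favours player $i$, so $m\ne s$, again a contradiction. ∎

Consider the following *legal play* on positions. It starts at $(\emptyset,0)$, and the player whom the current position does not favour moves. A legal move of player 2 replaces $s$ by a child. A legal move of player 1 replaces $d$ by $d+1$ in Game I, and $s$ by a child in Game II. The players thus alternate, player 2 begins, and a child chosen by player $i$ lies in $\Sigma^i$.

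Call player $i$ *safe* if he has a rule for choosing legal moves under which, whatever the opponent's legal moves, every child he chooses has surcharge zero. In Game I, player 1 is always safe. Let $z_*$ be the state with $x=0$ and $d=0$.

**Lemma 4.3.** *If player 1 is safe, then $V_+(z_*)\ge4/5$. If player 2 is safe, then $V_-(z_*)\le1/5$.*

*Proof.* We describe a strategy for the safe player. He keeps track of a position, initially $(\emptyset,0)$. He carries out a move to a child $s$ by the impulse $e_s$, and a move from $d$ to $d+1$ by a switch. Each of his moves costs exactly $1$. If he is player 2, he opens with a move at time $0$.

He examines the opponent's interventions in their listed order. An intervention is accepted if it represents a legal move from the current position, that is, if it is the switch to $d+1$ or a cheap impulse labelled by a child of the current node. He answers each accepted intervention at the same instant according to his rule. At the first intervention that is not accepted, he stops acting for good. This strategy is nonanticipating.

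Let $N(t)\ge0$ be the undiscounted amount paid by the opponent on $[0,t]$, minus the number of answers given on $[0,t]$. Let $\sigma=1$ if the safe player is player 1, and $\sigma=-1$ otherwise. The quantity
$$G=\int_0^\infty\lambda e^{-\lambda t}\big[N(t)+\sigma k(z(t))/\lambda\big]\,dt$$
equals $J$ in the first case and $1-J$ in the second. We claim that the bracket is at least $0.9$ for $t\le\tau$.

This is clear if $N(t)\ge1.8$, so suppose that $N(t)<1.8$. Then at most one intervention of the opponent is unanswered, and all his impulses so far are cheap. By (4.4), their total distance from the corresponding vectors $e_m$ is less than $\delta$. Let $(s,d)$ be the recorded position, which favours the safe player. There are three cases.

- *Nothing is unanswered.* Then $y(t)$ is within $\delta$ of $X_\tau(s)$, and $\sigma k/\lambda=0.9$.
- *A switch is unanswered.* Then we are in Game I, $|s|\equiv d+1$, and the new mode is $d+2$. The state $y(t)$ is within $\delta$ of $X_\tau(s)$ and ${\rm sg}(s,d+2)=0$. Hence $k=0$, while $N(t)\ge1$.
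- *A cheap impulse with label $m$ is unanswered.* Then $m$ is not a child of $s$, and $y(t)$ is within $\delta$ of $X_\tau(s)+S(t')e_m$ for some $t'\le\tau$. By Lemma 4.2, $\chi_{s'}(y(t))=0$ whenever $(s',d)$ favours the opponent. Hence $\sigma k\ge0$, while $N(t)\ge1$.

This proves the claim. For $t>\tau$ the bracket is at least $-0.9$. Therefore $G\ge0.9(1-2e^{-\lambda\tau})>4/5$. ∎

**Lemma 4.4.** *If Game I has no value, there is a branch $b$ with $\sum_n\pi(b|n)<\infty$. If Game II has no value, there is a branch $b$ for which the partial sums of $\sum_n(-1)^n\pi(b|n)$ are bounded.*

*Proof.* Write $u=V_+$ and $v=V_-$. By Theorem 3.3, there are $z_0$ and $\epsilon\in(0,0.01)$ with $u(z_0)-v(z_0)\ge3\epsilon$.

**Step 1. A play with infinitely many interventions in finite time.** Start from $z_0$ at time $t_0=0$. Given the state $z_{j-1}$ at time $t_{j-1}$, follow the free motion until the first time $t_j\ge t_{j-1}$ at which $u=M_+u$ or $v=M_-v$.

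If $u=M_+u$ there, apply an intervention $\theta_j$ of player 1 that attains $M_+u$ up to $\epsilon2^{-j}$, and put $\sigma_j=1$. Otherwise apply an intervention $\theta_j$ of player 2 that attains $M_-v$ up to $\epsilon2^{-j}$, and put $\sigma_j=-1$. Call the new state $z_j=(x_j,d_j)$.

By (4.2), $c(\theta_j)\le1.8+\epsilon$, so any impulse used is cheap. By (4.2) and (4.4), replacing it by the vector $e_m$ with the same label does at least as well. We therefore choose every impulse in this form.

Let $Y$ be the accumulated payoff along the play. Where $v<M_-v$, inequality (2.2) shows that $Y+e^{-\lambda t}v$ does not exceed its current value during a sufficiently short free motion. By continuity, this quantity is nonincreasing on each waiting interval. By symmetry, $Y+e^{-\lambda t}u$ is nondecreasing there.

At the $j$th intervention, $Y+e^{-\lambda t}v$ increases by at most $\epsilon2^{-j}$, and $Y+e^{-\lambda t}u$ decreases by at most $\epsilon2^{-j}$. This follows from the choice of $\theta_j$ and from $v\ge M_+v$ and $u\le M_-u$. Consequently
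$$e^{-\lambda t}(u-v)\ge\epsilon$$
along the whole play. As $u-v\le1.8$, every $t_j$ is finite and $(t_j)$ converges.

**Step 2. The players alternate and their costs balance.** Let $y_j$ be the value of $Y+e^{-\lambda t}v$ just after the $j$th intervention. We have $y_j\le y_{j-1}+\epsilon2^{-j}$. Comparison with $Y+e^{-\lambda t}u$ gives $y_j\ge u(z_0)-\epsilon-1.8$. Hence $\sum_j|y_j-y_{j-1}|<\infty$. Moreover
$$y_j-y_{j-1}=e^{-\lambda t_j}\big[v(z_j)-v(z_{j-1})-\sigma_jc(\theta_j)\big]+O(t_j-t_{j-1}),$$
and so
$$\sum_j\big|v(z_j)-v(z_{j-1})-\sigma_jc(\theta_j)\big|<\infty.\tag{4.5}$$

In particular, the partial sums of $\sum_j\sigma_jc(\theta_j)$ are bounded. Since $|v|\le0.9$ and $c(\theta_j)\ge1$, (4.5) also shows that for all large $j$,
$$\sigma_{j+1}=-\sigma_j,\qquad\sigma_jv(z_j)>0.05.\tag{4.6}$$

**Step 3. The play stays near the tree.** Suppose that $k\le0$ on $[0,\tau]$ along the free motion from a state $z$, and let player 2 do nothing. If player 1 first intervenes at a time $t\le\tau$, then $J\le e^{-\lambda t}(0.9-1)<0$. Otherwise $J\le0.9e^{-\lambda\tau}<0.01$. Hence $v(z)\le0.01$. In the same way, if $k\ge0$ on $[0,\tau]$ along the free motion, then $v(z)\ge-0.01$.

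By (4.6), for large $j$ the free motion from $z_j$ therefore meets $\{\sigma_jk>0\}$ within time $\tau$. So there is a node $s_j$ with
$${\rm sg}(s_j,d_j)=\sigma_j,\qquad{\rm dist}\big(S(\tau)x_j,X_{2\tau}(s_j)\big)<2\delta.\tag{4.7}$$

**Step 4. The play follows a branch.** For large $j$ we have $h=t_{j+1}-t_j\le\tau$. By (4.7), $S(\tau+h)x_j$ is then within $2\delta$ of $X_{3\tau}(s_j)$.

If $\theta_{j+1}$ is a switch, then $S(\tau)x_{j+1}=S(\tau+h)x_j$, and Lemma 4.1(i) gives $s_{j+1}=s_j$. If $\theta_{j+1}$ is the impulse $e_m$, then
$$S(\tau)x_{j+1}=S(\tau+h)x_j+S(\tau)e_m .$$
By (4.6), (4.7) and Lemma 4.2, $m=s_{j+1}$ is a child of $s_j$.

Player 2 moves infinitely often, so there are infinitely many impulses. From some point on, their labels are thus the consecutive nodes $b|n$ of a branch $b$. Since the $\sigma_j$ eventually alternate, Step 2 shows that $\sum_j\sigma_j(c(\theta_j)-1)$ has bounded partial sums. Apart from finitely many terms and terms equal to zero, this series is $-\sum_n\pi(b|n)$ in Game I and $\sum_n(-1)^n\pi(b|n)$ in Game II. ∎

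For the remaining proofs, fix weights $w_r>0$, $r\in\Sigma$, with $\sum_{|r|=n}w_r=2^{-n-2}$. For a closed set $F\subset[0,1]$, let $\Delta(p,F)={\rm dist}(p,F)$, with $\Delta(p,\emptyset)=1$.

*Proof of Theorem 1.4(ii).* Let $(F_s)$ be a Suslin representation of $[0,1]\setminus C$. Consider Game I with surcharge
$$\pi_p(s)=\sum_{r\in[s]}w_r\,\Delta(p,F_r).$$
This lies in $[0,1/4]$ and is Lipschitz in $p$, uniformly in $s$. By (4.3) we obtain a continuous family with the stated regularity.

If $p\notin C$, there is a branch along which $\pi_p$ vanishes. Player 2 is safe, since he can follow this branch, and player 1 is always safe. By Lemma 4.3,
$$V_-^p(z_*)\le\tfrac15<\tfrac45\le V_+^p(z_*),$$
so there is no value.

If $p\in C$, then along every branch $\pi_p(b|n)$ is nondecreasing and eventually positive. Its sum diverges, so the game has a value by Lemma 4.4. ∎

*Proof of Theorem 1.5.* Let $A_1=[0,1]\setminus C_2$ and $A_2=[0,1]\setminus C_1$, and let $(F^i_s)$ be a Suslin representation of $A_i$. For $r\in\Sigma^i$, let $r^\circ$ be the subsequence of $r$ formed by the entries whose place has the parity of $|r|$. These are the entries that player $i$ chooses in a legal play. For $s\in\Sigma^i$ put
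$$a_p(s)=\sum_{r\in[s]\cap\Sigma^i}w_r\,\Delta(p,F^i_{r^\circ}).$$
Consider Game II with surcharge
$$\pi_p(s)=\begin{cases}a_p(s),&s\in\Sigma^1,\\ (1+1/|s|)\,a_p(s),&s\in\Sigma^2.\end{cases}$$
This lies in $[0,1/2]$ and is Lipschitz in $p$, uniformly in $s$.

If $p\in A_i$, there is a branch $b^i$ with $p\in F^i_{b^i|n}$ for all $n$. Player $i$ is then safe, since he can append the successive entries of $b^i$. By Lemma 4.3,
$$V_+^p(0)\ge\tfrac45\ \text{ on }A_1,\qquad V_-^p(0)\le\tfrac15\ \text{ on }A_2.\tag{4.8}$$
In particular there is no value on $A_1\cap A_2$.

Conversely, suppose that the game $p$ has no value, and take the branch $b$ from Lemma 4.4. Let $\ell_1$ and $\ell_2$ be the increasing limits of $a_p(b|n)$ along even and odd $n$ respectively. By the choice of weights, $a_p(b|n)$ is within $2^{-n}$ of the corresponding limit. Therefore
$$\sum_{n=1}^{2N}(-1)^n\pi_p(b|n)=N(\ell_1-\ell_2)-\frac{\ell_2}2\log N+O(1).$$
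Boundedness forces $\ell_1=\ell_2=0$. Since the sets $F^i_s$ are closed, the entries of $b$ in even places then witness $p\in A_1$, and those in odd places witness $p\in A_2$.

Thus $\mathcal G=[0,1]\setminus(A_1\cap A_2)=C_1\cup C_2$. As $C_i\subset A_i$, the bounds on $V^p(0)$ follow from (4.8).

For (i), take $C_1=C$ and $C_2=[0,1]\setminus C$, and apply Theorem 3.3. For (ii), take a pair $C_1,C_2$ that no Borel set separates. If $g$ were as in (ii), the Borel set $\{g>1/2\}$ would contain $C_1$ and be disjoint from $C_2$. ∎

*Proof of Corollary 1.6.* If (a) holds, Theorem 1.3 gives (b) and (c). Its proof shows that $p\mapsto V^p_-(z)$ is lower semicontinuous on $P$, which gives (d).

If (a) fails, choose $t_*>0$ with $S(t_*)$ not compact, and choose $\lambda\ge15/t_*$. Then (b) fails by Theorem 1.4(ii), applied to a coanalytic set that is not Borel. Property (c) fails by Theorem 1.5(i), applied to $\mathbb Q\cap[0,1]$. Property (d) fails by Theorem 1.5(ii). ∎

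## 5. Conclusions

Under (A1)–(A3), a hybrid game has a value exactly when its system of quasi-variational inequalities has a unique solution. Compactness of the semigroup decides whether this property has a Borel description.

The nonzero loop and cheaper switching conditions of Yong compare finitely many quantities that depend continuously on the data. Any condition built from countably many such comparisons, with countable limits and quantifiers, defines a Borel set of parameters in a continuous family. For compact semigroups, Theorem 1.3 gives a condition of this kind that is both necessary and sufficient. For every other contraction semigroup, Theorem 1.4 shows that none exists, already within the model of [16].

Theorem 1.5 has a consequence for approximation when both players use impulses. Consider any procedure whose $n$th output $g_n(p)$ is a Borel function of the parameter, whether it uses finite dimensional projection, time discretization, penalization or a bound on the number of interventions. The function $\limsup_n g_n$ is Borel. By Theorem 1.5(ii), it differs from $V^p(0)$ by more than $1/4$ for some game that has a value and satisfies the comparison principle.

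These negative results have three limitations. For semigroups that become compact after a positive time, we have proved them only for large discount rates. Theorem 1.5 uses impulses on both sides. Finally, the costs (4.3) are Lipschitz and strictly subadditive but not convex, so the results do not exclude a simple criterion within a narrower class, such as fixed plus proportional costs.

## References

[1] P. Azimzadeh, A zero-sum stochastic differential game with impulses, precommitment, and unrestricted cost functions, arXiv:1609.09092.

[2] G. Barles and P. E. Souganidis, Convergence of approximation schemes for fully nonlinear second order equations, *Asymptotic Anal.* **4** (1991) 271–283.

[3] A. Bensoussan and J.-L. Lions, *Impulse Control and Quasi-Variational Inequalities*, Gauthier-Villars, 1984.

[4] D. Blackwell, Discounted dynamic programming, *Ann. Math. Statist.* **36** (1965) 226–235.

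[5] A. Cosso, Stochastic differential games involving impulse controls and double-obstacle quasi-variational inequalities, *SIAM J. Control Optim.* **51** (2013) 2102–2131.

[6] M. G. Crandall and P.-L. Lions, Hamilton–Jacobi equations in infinite dimensions, Part VI: Nonlinear $A$ and Tataru's method refined, in *Evolution Equations, Control Theory and Biomathematics*, Lecture Notes in Pure and Appl. Math. 155, Dekker, 1994.

[7] B. Djehiche, S. Hamadène, M.-A. Morlais and X. Zhao, On the equality of solutions of max-min and min-max systems of variational inequalities with interconnected bilateral obstacles, arXiv:1408.4282.

[8] R. J. Elliott and N. J. Kalton, The existence of value in differential games, *Mem. Amer. Math. Soc.* **126** (1972).

[9] L. C. Evans and P. E. Souganidis, Differential games and representation formulas for solutions of Hamilton–Jacobi–Isaacs equations, *Indiana Univ. Math. J.* **33** (1984) 773–797.

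[10] K. Ishii, Viscosity solutions of nonlinear second order elliptic PDEs associated with impulse control problems, *Funkcial. Ekvac.* **36** (1993) 123–141.

[11] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.

[12] M. Kocan, P. Soravia and A. Święch, On differential games for infinite-dimensional systems with nonlinear, unbounded operators, *J. Math. Anal. Appl.* **211** (1997) 395–423.

[13] A. Maitra and W. Sudderth, *Discrete Gambling and Stochastic Games*, Springer, 1996.

[14] M. Perninge, Zero-sum stochastic differential games of impulse control with random intervention costs, arXiv:2505.07666.

[15] A. Platzer, Differential game logic, *ACM Trans. Comput. Log.* **17** (2015), Article 1.

[16] A. J. Shaiju and S. Dharmatti, Infinite dimensional differential games with hybrid controls, *Proc. Indian Acad. Sci. (Math. Sci.)* **117** (2007), no. 2; arXiv:0707.1966.

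[17] P. Soravia, Optimality principles and representation formulas for viscosity solutions of Hamilton–Jacobi equations, I, *Adv. Differential Equations* **4** (1999) 275–296.

[18] D. Tataru, Viscosity solutions of Hamilton–Jacobi equations with unbounded nonlinear terms, *J. Math. Anal. Appl.* **163** (1992) 345–392.

[19] J. Yong, Differential games with switching strategies, *J. Math. Anal. Appl.* **145** (1990) 455–469.

[20] J. Yong, Zero-sum differential games involving impulse controls, *Appl. Math. Optim.* **29** (1994) 243–261.
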